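\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HG}{\widehat{\mathcal{G}}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Fa}{\mathrm{Fa}}

\title{Half a Derivative Orients Causal Graphs:\\ Agnostic Identification with Gaussian Random Mechanisms of Finite Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asymmetry between causes and effects that requires no functional form is established in this paper. The setting is an acyclic functional causal model without hidden confounders, with one Gaussian noise input per variable. The mechanisms are independent Gaussian random functions of the parents and the noise, of finite smoothness greater than one, such as Mat\'ern fields or infinitely wide one-hidden-layer ReLU networks. They need be neither additive nor monotone in the noise. Almost surely, if a mechanism has smoothness $s$, the regression of the effect on its causes has smoothness at least $s$, whereas the regression of a cause on the effect and the other causes has smoothness at most $s-1/2$. This bound is attained for $s\ge 3/2$. It follows that a single rule, which knows neither the priors nor their smoothness, almost surely recovers the whole causal graph from the observational distribution, and that Bayesian graph selection is consistent for almost every model drawn from such a prior. Finally, the criterion of Structural Agnostic Modeling, with a Sobolev regularizer, is shown to recover the whole graph for a prevalent set of Sobolev mechanisms with noise slope bounded below. The slope condition is not needed with a kernel discrepancy as data fitting term.
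\end{abstract}

\section{Introduction}

Conditional independence relations determine a causal graph only up to Markov equivalence. Writing each variable as a function of its parents and an independent noise does not help by itself, since every density admits such a representation in every order of the variables \citep{hyvarinen1999}. The usual remedy is to prescribe how the noise enters the mechanisms.

Structural Agnostic Modeling \citep[SAM,][]{sam} takes another route, after \citet{mooij2010}. The noise is simply one more input of a universal generator. A \emph{structural loss} finds the equivalence class, and a \emph{parametric loss}, which penalizes the complexity of the generators, is expected to single out the true graph in this class. The first half of this program is a theorem. The second half rests on the belief that unrestricted mechanisms are simpler in the causal direction.

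This paper proves a precise form of that belief for mechanisms of finite smoothness. The idea is as follows. Let $Y=f(X,E)$, where $f$ has $s$ derivatives in both arguments. The regression of $Y$ on $X$ is an average of $f$, and so has $s$ derivatives. The regression of $X$ on $Y$ goes through Bayes' rule, which involves $\partial_e f$ and consumes one derivative. It then integrates along a level curve of $f$. When $f$ is random, this integration returns only half of what was lost.

The contributions are the following. They all assume acyclicity, causal sufficiency and scalar Gaussian noise, and the first three concern independent Gaussian random mechanisms of orders $s_j>1$ (Definition~\ref{def:order}).
\begin{itemize}
\item In each family formed by a variable and its parents, the child almost surely has the smoothest regression, by at least half a derivative (Theorem~\ref{thm:half}).
\item One rule almost surely recovers the whole graph, for unknown and unequal orders, without assuming faithfulness (Theorem~\ref{thm:rule}). The Bayesian posterior over graphs is therefore almost surely consistent (Corollary~\ref{cor:bayes}).
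\item The graph is almost surely the smallest among those of \emph{all} competing models, with arbitrary noise, whose regressions have smoothness above $\max_j s_j-1/2$ (Theorem~\ref{thm:all}).
\item With a Sobolev norm as regularizer and a lower bound on the noise slope, the global minimizer of the SAM criterion recovers the graph for a prevalent set of mechanisms (Theorem~\ref{thm:sam}).
\end{itemize}

Section~\ref{sec:background} gives the background and Section~\ref{sec:settings} the settings. The identification results are presented in Section~\ref{sec:ident} and applied to the parametric loss in Section~\ref{sec:loss}. Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Formal background}\label{sec:background}

\subsection{Functional causal models}

Let $\G$ be a directed acyclic graph (DAG) on $\{1,\dots,d\}$. Denote by $\Pa(j;\G)$ the parents of $j$ and by $\Fa(j;\G)=\Pa(j;\G)\cup\{j\}$ its \emph{family}. The graph is omitted from the notation when it is the true one. A functional causal model (FCM) on $\G$ is a system
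\begin{equation}\label{eq:fcm}
X_j=f_j(X_{\Pa(j)},E_j),\qquad j=1,\dots,d,
\end{equation}
with independent noise variables. In the true model the $E_j$ are standard Gaussian, with density $\varphi$ and distribution function $\Phi$, and all the $X_j$ are observed. Their joint law is denoted $P$.

\subsection{State of the art}

Approaches that go beyond Markov equivalence fall into three categories.

\paragraph{Restricted mechanisms.} Identifiability is known for linear non-Gaussian models \citep{shimizu2006}, additive noise models \citep{hoyer2009,peters2014}, post-nonlinear models \citep{zhang2009} and location-scale models \citep{immer2023,xia2026}; see \citet{ni2026} for a survey. Each of these classes fixes the way in which the noise acts. For latent variable models, \citet{kivva2022} assume piecewise affine maps with Gaussian mixture inputs. \citet{manring2026} exploit a contrast of regularity, between analytic maps and source densities with kinks. No such contrast is assumed here.

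\paragraph{Additional data.} General mechanisms can be handled when auxiliary environments are observed \citep{montagna2026}. The present paper uses one observational distribution.

\paragraph{Simplicity.} Preferring the direction with the smoother conditionals was proposed by \citet{sun2008}, and \citet{janzing2010} formalize simplicity through Kolmogorov complexity. \citet{mooij2010} place a Gaussian process prior on $f(x,e)$ and compare marginal likelihoods. \citet{dhir2024} express the error of such a comparison through a total variation distance between the two Bayesian models. \citet{goudet2018} and \citet{sam} use neural generators of limited capacity, and their guarantees stop at the equivalence class. This category is the closest to the present work. To our knowledge, it has so far included no proof that smoothness identifies the graph when the noise enters in an unrestricted way.

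Two analytic facts lie behind the idea given in the introduction. Triangular transport maps gain a derivative over the density only in their last variable \citep{wang2022}, and integration along lines in the plane gains half a derivative \citep{natterer1986}. The difficulty here is that the curves of integration are level sets of the very function being integrated.

\section{Problem settings}\label{sec:settings}

\subsection{Random causal mechanisms}

Some notion of typical mechanism is unavoidable, since linear Gaussian models are smooth in every order. We use Gaussian measures. Below, $H^\sigma$ is the $L^2$ Sobolev space and $C^t$ the H\"older space.

\begin{dfn}[Order of a mechanism]\label{def:order}
Let $s>1$. A Gaussian random function $f$ on $\R^m$, with any mean, is \emph{rough of order $s$} if its paths are $C^1$ with at most polynomial growth, and the reproducing kernel Hilbert space $\HH$ of its covariance contains every compactly supported function of $H^{s+m/2}(\R^m)$. It has \emph{exact order $s$} if in addition, for every $t<s$, its $C^t$ norm on $[-R,R]^m$ is almost surely finite and grows at most polynomially in $R$.
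\end{dfn}

\paragraph{Random Mechanisms Assumption (RMA).} The mechanisms $f_1,\dots,f_d$ are drawn independently of each other and of the noise, and $f_j$ is rough of order $s_j>1$.

\medskip
The mechanisms are drawn once, before the data. The words ``almost surely'' and the symbol $\Pr$ refer to this draw, while $\Ex$ denotes expectation over the data with the mechanisms fixed. As in SAM, the noise is treated like any other input. Three examples follow.
\begin{itemize}
\item A Mat\'ern field with parameter $s>1$, with any amplitude and length scales, has $\HH=H^{s+m/2}$ and exact order $s$ \citep{kanagawa2018}. Its product with $e^{-|z|^2}$ also has exact order $s$.
\item Adding a fixed smooth function with polynomially bounded derivatives, such as a linear map or a tanh network, preserves the exact order.
\item The infinite-width limit of a one-hidden-layer ReLU network with independent standard Gaussian weights and biases has exact order $3/2$. It is the restriction to $\R^m\times\{1\}$ of a homogeneous field. On the sphere $S^m$, its covariance has positive eigenvalues of order $k^{-(m+3)}$ at all even degrees $k$ \citep[Appendix D]{bach2017}. Compactly supported functions lift to even functions on the sphere, which gives roughness. The increments of the gradient have variance $O(|z-z'|)$, which gives the H\"older bounds by Kolmogorov's criterion and homogeneity.
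\end{itemize}

\subsection{Smoothness of a Markov kernel}

A law on $\R^d$ is called \emph{regular} if it has finite means and is equivalent to Lebesgue measure on some open set. Its marginals are then regular too. Smoothness is measured in a weak pointwise sense, after \citet{calderon1961}.

\begin{dfn}[Regression exponent]
A function $m$ is \emph{$C^t$ at $x$ along coordinate $l$} if there are a polynomial $q$ and a constant $C$ such that $|m(x+u\mathbf{1}_l)-q(u)|\le C|u|^t$ for almost every small $u$, where $\mathbf{1}_l$ is the $l$-th basis vector. For a regular law $P$, the exponent $\alpha(j\mid A)\in[0,\infty]$ is the supremum of the $t>0$ such that $x_A\mapsto\Ex[X_j\mid X_A=x_A]$ is $C^t$ along every coordinate at $P$-almost every point. It is $0$ if there is no such $t$.
\end{dfn}

By Fubini's theorem the exponent does not depend on the version of the regression, so it is a function of $P$. It constrains every generator of the kernel. Indeed, suppose that $g(x_A,N)$ generates $X_j$ given $X_A=x_A$, for a noise $N$ of any law and dimension, and that the local $C^t$ norms of $g(\cdot,N)$ are integrable. Averaging over $N$ then gives $\alpha(j\mid A)\ge t$.

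\section{Identification of the causal graph}\label{sec:ident}

\subsection{The half-derivative asymmetry}

\begin{thm}[Cost of reversing an edge]\label{thm:half}
Under RMA with exact orders, almost surely $P$ is regular and, for every $j$:

\noindent i) $\alpha(j\mid\Pa(j))\ge s_j$;

\noindent ii) $\alpha(i\mid\Fa(j)\setminus\{i\})\le s_j-\frac12$ for every $i\in\Pa(j)$.

\noindent Moreover, for every $s\ge3/2$ there is such a model on $X_1\to X_2$, with $s_1=s_2=s$, for which ii) is an equality with positive probability.
\end{thm}
\begin{proof}
See Appendix~\ref{app:half}, and Appendix~\ref{app:sharp} for the last statement.
\end{proof}

Both bounds involve only the order of the child's mechanism. The comparison therefore remains valid however rough the law of the parents is.

\subsection{A rule that needs no knowledge of the prior}

The \emph{contrast} of a function over an axis-parallel box is the alternating sum of its values at the vertices. It is zero whenever the function ignores one of the coordinates of the box.

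\begin{dfn}[Coherent graph]\label{def:coherent}
A DAG $\HG$ is \emph{coherent} with a regular law $P$, of density $p$, if:

\noindent (a) $p$ factorizes according to $\HG$;

\noindent (b) for every $j$, the function $\log p(x_j\mid x_{\Pa(j;\HG)})$ has nonzero contrast over almost every box of $\R^{\Fa(j;\HG)}$ at whose vertices the marginal density is positive;

\noindent (c) for every $j$ and every $i\in\Pa(j;\HG)$, one has $\alpha(j\mid\Pa(j;\HG))>\alpha(i\mid\Fa(j;\HG)\setminus\{i\})$.
\end{dfn}

Conditions (a) and (b) play the part of the structural loss, and condition (c) that of the parametric loss.

\begin{thm}[DAG identification by coherence]\label{thm:rule}\ 

\noindent i) At most one DAG is coherent with a given regular law.

\noindent ii) Under RMA with exact orders, $\G$ is almost surely coherent with $P$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rule}.
\end{proof}

In particular, such priors on distinct DAGs induce mutually singular distributions of $P$, even when the DAGs are Markov equivalent.

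\begin{cor}[Consistency of Bayesian graph selection]\label{cor:bayes}
Draw a DAG and hyper-parameters from any prior, and then mechanisms which, given these, satisfy RMA with exact orders. The orders may be among the hyper-parameters. Given $n$ independent observations, the posterior probability of the true DAG tends to $1$ as $n\to\infty$, for almost every model and sample.
\end{cor}
\begin{proof}
This is the argument of \citet{doob1949}. The infinite sample determines $P$, and by Theorem~\ref{thm:rule} the graph is almost surely a measurable function of $P$. The martingale convergence theorem concludes.
\end{proof}

\subsection{Arbitrary competing models}

In Theorem~\ref{thm:rule} a competing graph must itself be coherent. The next result asks only that it be smooth.

\begin{thm}[DAG identification among all smooth models]\label{thm:all}
Under RMA, almost surely $P$ is regular and the following holds. If $P$ factorizes according to a DAG $\HG$ and
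\[
\alpha(i\mid\Pa(i;\HG))>\max_j s_j-\tfrac12\qquad\text{for every } i,
\]
then $\HG$ contains every edge of $\G$, with its orientation.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rule}.
\end{proof}

By the last statement of Theorem~\ref{thm:half}, the strict inequality cannot be relaxed in general.

This is identifiability in the sense used for additive noise models, where a generic model is compared with every member of its class. The class is now defined by smoothness alone. Fix $t>1$ and consider all FCMs \eqref{eq:fcm} whose mechanisms are $C^t$ with polynomially growing local norms. Take any of them, and add to its mechanisms independent Mat\'ern fields of order $t+1/4$ and arbitrarily small amplitude. The new model is still in the class, and almost surely $\G$ is the smallest graph on which the class can reproduce its law.

\section{Parametric loss}\label{sec:loss}

\citet{sam} penalize the Frobenius norm of the weights and leave other regularizers open. We consider the norm of the Sobolev space $W^{k,r}$, where $1<r\le\infty$ and $k>2+d/r$ is an integer. For $r=2$ this is a kernel norm, and for $r=\infty$ it is a uniform bound on derivatives.

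A \emph{candidate} consists of a DAG $\HG$ and generators $\hat f_j(x,e)=e+u_j(x,e)$, with $u_j\in W^{k,r}(\R^{|\Pa(j;\HG)|+1})$ and standard Gaussian noise. Let $Q$ be the law it generates. Its score is
\begin{equation}\label{eq:score}
S^n(\HG,u)=\mathcal{D}^n(Q)+\lambda_S|\HG|+\lambda_F\sum_{j=1}^d\|u_j\|_{W^{k,r}},\qquad \lambda_S=\frac{c_S}{\log n},\quad\lambda_F=\frac{c_F}{\log n},
\end{equation}
where $|\HG|$ is the number of edges and $c_S,c_F>0$ are arbitrary. The data fitting term $\mathcal{D}^n$ is computed from $n$ independent observations, with empirical law $P_n$.

\begin{thm}[DAG identification by loss minimization]\label{thm:sam}
For every DAG $\G$ there is a Gaussian measure $\gamma$ on $\prod_j W^{k,r}(\R^{|\Pa(j)|+1})$ with the following property. For every $u^0$ in this space and $\gamma$-almost every $w$, let the data be generated by $f_j=e+u_j^0+w_j$. Then, with probability tending to $1$, every candidate within $1/n$ of the infimum of \eqref{eq:score} has graph $\G$, in each of two cases:

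\noindent i) $\mathcal{D}^n(Q)$ is the average negative log-likelihood, the candidates are restricted to $\partial_e\hat f_j\ge\kappa$ for a fixed $\kappa\in(0,1)$, and the true mechanisms satisfy this bound;

\noindent ii) $\mathcal{D}^n(Q)$ is the maximum mean discrepancy (MMD) between $P_n$ and $Q$ for a fixed Gaussian kernel, with no restriction on the slopes.
\end{thm}
\begin{proof}
See Appendix~\ref{app:sam}.
\end{proof}

Case i) is the SAM criterion with a different norm. Case ii) uses the discrepancy of \citet{goudet2018}. A property that holds almost everywhere for every translate of one measure is called \emph{prevalent} \citep{hunt1992}. This is the usual substitute for ``Lebesgue almost everywhere'' in infinite dimension.

\section{Discussion}\label{sec:discussion}

Hyv\"arinen and Pajunen's construction reverses any edge, but for the mechanisms considered here it does so at a cost in smoothness. A regularizer that detects half a derivative can thus replace a restriction on the form of the mechanisms.

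The results have four limitations. Firstly, they hold for almost every mechanism, and they give no bound on the number of samples required. Secondly, finite smoothness is essential to the proofs. Neither the squared exponential kernel of \citet{mooij2010} nor the Frobenius norm of a finite network is covered. Thirdly, hidden confounders, measurement error and multivariate noise in the true model are excluded. Lastly, Theorem~\ref{thm:sam} concerns global minimizers and says nothing about the convergence of adversarial training.

\appendix

\section{Proof of the half-derivative bound}\label{app:half}

Densities and regressions are always taken to be limits of averages over balls. The polynomials below range over countable unions of compact sets. With these conventions the events considered, and the conditions of Definition~\ref{def:coherent}, are measurable.

\subsection{Two preliminary lemmas}

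\begin{lem}\label{lem:split}
Let $f$ be a Gaussian random function with kernel space $\HH$, and let $T:\R^N\to\HH$ be linear with norm at most $1$. On an enlarged probability space, $f=f^\circ+T\xi$, where $\xi$ is standard Gaussian in $\R^N$ and independent of $f^\circ$.
\end{lem}
\begin{proof}
Let $W$ be the isometry from $\HH$ to the centered Gaussian space of $f$, so that $\mathrm{Cov}(f(z),W(h))=h(z)$. Let $\xi'$ be an independent standard Gaussian vector, and put $\xi=(W(T\mathbf{1}_\nu))_{\nu\le N}+(I-T^*T)^{1/2}\xi'$. Then $\xi$ has identity covariance and $\mathrm{Cov}(f(z),\xi_\nu)=(T\mathbf{1}_\nu)(z)$. Thus $f-T\xi$ and $\xi$ are jointly Gaussian and uncorrelated.
\end{proof}

\begin{lem}\label{lem:regular}
Under RMA, almost surely $\partial_ef_j(X_{\Pa(j)},E_j)\ne0$ for all $j$ and almost every value of the noise, and $P$ is regular.
\end{lem}
\begin{proof}
For a fixed point $z$, the space $\HH$ contains a function $h$ with $\partial_eh(z)\neq0$. By Lemma~\ref{lem:split}, $\partial_ef_j(z)\ne0$ almost surely. The input of $f_j$ is independent of $f_j$, so Fubini's theorem gives the first claim.

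The map from the noise to the data is $C^1$ with triangular Jacobian. It is therefore a local diffeomorphism on an open set of full measure, and $P$ is equivalent to Lebesgue measure on the open image of this set. Polynomial growth makes all moments finite.
\end{proof}

\subsection{The bivariate case}

\begin{lem}\label{lem:key}
Let $X$ have a fixed absolutely continuous law $\mu$ with finite mean, and let $E$ be an independent standard Gaussian variable. Let $f$ be rough of order $s>1$ on $\R^2$. Put $Y=f(X,E)$ and $m(y)=\Ex[X\mid Y=y]$. Almost surely, for almost every $y$ under the law of $Y$, the function $m$ is not $C^t$ at $y$ for any $t>s-1/2$.
\end{lem}

\begin{proof}
It is enough to treat one $t>s-1/2$. We isolate one Gaussian coordinate of $f$, which moves $f$ only in a thin tube around a level curve. We then show that smoothness of $m$ confines this coordinate to an interval much shorter than its standard deviation.

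\paragraph{Step 1: localization.}
As in Lemma~\ref{lem:regular}, almost surely $\partial_ef(X,E)\ne0$ for almost every $(X,E)$, so $Y$ has a density. Call $y$ \emph{ordinary} if $P(|Y-y|\le\ell)=O(\ell)$ as $\ell\to0$, and $y=f(x_0,e_0)$ for some $x_0\in\mathrm{supp}\,\mu$ and $e_0$ with $\partial_ef(x_0,e_0)\ne0$. By Lebesgue's differentiation theorem, almost every $y$ under the law of $Y$ is ordinary. By Fubini's theorem it suffices to prove, for each fixed $y$, that
\begin{equation}\label{eq:goal}
\Pr(y\text{ is ordinary and }m\text{ is }C^t\text{ at }y)=0.
\end{equation}
Subtracting a constant from $f$, we take $y=0$.

Let $K=U\times J$ be a bounded open rectangle with rational vertices, and $K^+$ its $1$-neighborhood. Put $a(z)=\mathrm{dist}(z,\R^2\setminus K)$, and let $M$ be a positive integer. For a $C^1$ function $g$, write $Y_g=g(X,E)$, and let $m_g$ be the regression of $X$ on $Y_g$. With $I=[-4\ell,4\ell]$, let $\mathcal{A}_\ell$ be the set of $g$ such that:
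\begin{itemize}
\item[(A1)] $g$ is $M$-Lipschitz on $K^+$, and $|\partial_eg|\ge1/M$ on $K$;
\item[(A2)] $P(Y_g\in I)\le M\ell$, and $\Ex[a(X,E)\mathbf{1}\{Y_g\in B\}]\ge|B|/M$ for every Borel set $B\subset I$;
\item[(A3)] there is a polynomial $q$ of degree at most $t$ such that $|m_g-q|\le M\ell^t$ almost everywhere on $I$ for the law of $Y_g$, $|q'|\le M$ on $I$, $|q(0)|\le M$, and $\mathrm{dist}(q(0),U)\ge1/M$.
\end{itemize}

Suppose that the event in \eqref{eq:goal} occurs, with polynomial $q$, which can be truncated to degree at most $t$. The support of $\mu$ has no isolated point, so by the implicit function theorem we may choose $(x_0,e_0)$ with $x_0\ne q(0)$. Choose $K\ni(x_0,e_0)$ so small that $q(0)\notin\overline U$ and $\partial_ef\neq0$ on $\overline K$. The lower bound in (A2) follows from the change of variable $e\mapsto f(x,e)$, for $x$ near $x_0$. Hence, for some $M$, we have $f\in\mathcal{A}_\ell$ for all small $\ell$. There are countably many pairs $(K,M)$, so it suffices to fix one and prove that
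\begin{equation}\label{eq:goal2}
\Pr(f\in\mathcal{A}_\ell)\longrightarrow0\qquad(\ell\to0).
\end{equation}
From now on, constants depend only on $K$, $M$, $t$, the covariance of $f$ and the fixed cutoff functions.

\paragraph{Step 2: the tube.}
Choose $\eta>0$ with $(1+\eta)(s+1)<t+3/2$, and put $\delta=\ell^{1+\eta}$. Let $\chi\ge0$ be smooth and supported in $(-1,1)^2$, with $\sum_{\nu\in\mathbb{Z}^2}\chi(\cdot-\nu)=1$. Put $\chi_\nu(z)=\chi(z/\delta-\nu)$. Sums over $\nu$ run over the $O(\delta^{-2})$ indices with $\delta\nu\in K$.

Scaling and bounded overlap give $\|\sum_\nu c_\nu\chi_\nu\|_{H^\sigma}\le C\delta^{1-\sigma}|c|_2$ for integers $\sigma\ge0$, hence for all $\sigma\ge0$ by interpolation. By the closed graph theorem, the functions of $H^{s+1}$ supported in $\overline{K^+}$ embed continuously in $\HH$. So, for a constant $\beta>0$, the map
\[
Tc=\beta\delta^s\sum_\nu c_\nu\chi_\nu
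\]
has norm at most $1$ into $\HH$. Write $f=f^\circ+T\xi$ by Lemma~\ref{lem:split}. As $\|T\xi\|_\infty\le\beta\delta^s\max_\nu|\xi_\nu|$ and $s>1$,
\begin{equation}\label{eq:close}
\Pr(\|f-f^\circ\|_\infty>\delta)\longrightarrow0.
\end{equation}

Fix a nonzero smooth function $\psi$ supported in $(-1,1)$. Condition on $f^\circ$, and define
\[
c_\nu=a(\delta\nu)\,\psi'\bigl(f^\circ(\delta\nu)/\ell\bigr),\qquad h=\sum_\nu c_\nu\chi_\nu.
\]
Call $g$ \emph{admissible} if $g\in\mathcal{A}_\ell$ and $\|g-f^\circ\|_\infty\le\delta$. If $g$ is admissible and $\ell$ is small, then (A1) gives
\begin{equation}\label{eq:tube}
\{h\ne0\}\subset K^+\cap\{|g|\le\ell+C\delta\},\qquad h=a\,\psi'(g/\ell)+O(\delta/\ell),\qquad |c|_2\le C\sqrt\ell/\delta.
\end{equation}
The first two statements hold because $|f^\circ(\delta\nu)-g(z)|$ and $|a(\delta\nu)-a(z)|$ are $O(\delta)$ on the support of $\chi_\nu$, and $a=O(\delta)$ within distance $2\delta$ of the complement of $K$. For the third, $c_\nu\neq0$ forces $|g(\delta\nu)|\le2\ell$. Since $|\partial_eg|\ge1/M$ on $K$, each of the $O(1/\delta)$ columns of the grid contains $O(\ell/\delta)$ such points.

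Also, (A2) gives
\begin{equation}\label{eq:mass}
\Ex\bigl[a(X,E)\,\psi'(Y_g/\ell)^2\bigr]\ge\frac{\ell}{M}\int\psi'^2.
\end{equation}
If $c=0$, then \eqref{eq:tube} and (A2) make the left side $O(\delta)$. In that case no function is admissible once $\ell$ is small. We therefore assume $c\neq0$, and condition further on the component of $\xi$ orthogonal to $c$. Then
\[
f=f^*+\tau h,
\]
where $f^*$ is fixed and $\tau$ is centered Gaussian with standard deviation $\beta\delta^s/|c|_2$.

\paragraph{Step 3: admissible values of $\tau$ are close to each other.}
Suppose that $f^*+\tau_0h$ and $f^*+\tau_1h$ are admissible, with regressions $m_0,m_1$ and polynomials $q_0,q_1$. We claim that
\begin{equation}\label{eq:twopoint}
|\tau_1-\tau_0|\le C\ell^{t+1}.
\end{equation}
For $\tau$ between $\tau_0$ and $\tau_1$, put $Y_\tau=(f^*+\tau h)(X,E)$. Then $|Y_\tau-Y_{\tau_0}|\le2\delta$.

By \eqref{eq:tube}, $Y_{\tau_0}=Y_{\tau_1}$ unless both lie in $(-2\ell,2\ell)$. So the two laws of $(X,Y)$ agree on $\R\times[2\ell,4\ell]$. By (A2) and (A3), $m_0=m_1$ Lebesgue almost everywhere on $[2\ell,4\ell]$, and $|q_0-q_1|\le2M\ell^t$ there. Since the degrees are bounded, rescaling gives $|q_0-q_1|\le C\ell^t$ on $I$.

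Now define
\[
\Gamma(\tau)=\Ex\bigl[(X-q_0(Y_\tau))\,\psi(Y_\tau/\ell)\bigr].
\]
Conditioning on $Y_{\tau_i}$ replaces $X$ by $m_i(Y_{\tau_i})$. Hence (A2), (A3) and the bound on $q_0-q_1$ give $|\Gamma(\tau_i)|\le C\ell^{t+1}$ for $i=0,1$. On the other hand, with $h$ and $a$ evaluated at $(X,E)$,
\begin{align*}
\Gamma'(\tau)&=\frac1\ell\,\Ex\bigl[h\,(X-q_0(Y_\tau))\,\psi'(Y_\tau/\ell)\bigr]-\Ex\bigl[h\,q_0'(Y_\tau)\,\psi(Y_\tau/\ell)\bigr]\\
&=\frac1\ell\,\Ex\bigl[a\,(X-q_0(0))\,\psi'(Y_{\tau_0}/\ell)^2\bigr]+O(\delta/\ell+\ell).
\end{align*}
For the second line, note that all the integrands vanish outside the event $\{(X,E)\in K^+,\ |Y_{\tau_0}|\le2\ell\}$, which has probability at most $M\ell$. On this event $X$ is bounded, $q_0(Y_\tau)=q_0(0)+O(\ell)$, $\psi'(Y_\tau/\ell)=\psi'(Y_{\tau_0}/\ell)+O(\delta/\ell)$, and \eqref{eq:tube} applies.

Where $a\ne0$, the factor $X-q_0(0)$ has constant sign and modulus at least $1/M$. By \eqref{eq:mass}, $|\Gamma'(\tau)|\ge\frac12M^{-2}\int\psi'^2$ for small $\ell$. The mean value theorem gives \eqref{eq:twopoint}.

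\paragraph{Step 4: conclusion.}
By \eqref{eq:twopoint} and the last bound in \eqref{eq:tube}, the conditional probability that $f$ is admissible is at most
\[
C\,\ell^{t+1}\,\frac{|c|_2}{\delta^s}\le C\,\frac{\ell^{t+3/2}}{\delta^{s+1}}.
\]
This tends to $0$ by the choice of $\eta$. Together with \eqref{eq:close}, this proves \eqref{eq:goal2}.
\end{proof}

\subsection{The multivariate case}

\begin{lem}\label{lem:multi}
Assume RMA. Let $i\in\Pa(j)$, and let $Z$ be a set of non-descendants of $j$ that contains $\Pa(j)\setminus\{i\}$ and neither $i$ nor $j$. Almost surely, at $P$-almost every point, $\Ex[X_i\mid X_j,X_Z]$ is not $C^t$ along coordinate $j$ for any $t>s_j-1/2$.
\end{lem}
\begin{proof}
Condition on all the mechanisms other than $f_j$. This fixes the law of $(X_i,X_Z)$, which is regular by Lemma~\ref{lem:regular}. This vector is independent of $E_j$. For almost every $z$, the law of $X_i$ given $X_Z=z$ is absolutely continuous with finite mean.

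Freezing the other parents at their values in $z$ restricts $f_j$ to a plane. The restriction is rough of order $s_j$. Indeed, its kernel space consists of the restrictions of the functions of $\HH$, and every compactly supported function of $H^{s_j+1}(\R^2)$ is the trace of a compactly supported function of $H^{s_j+m/2}(\R^m)$, where $m=|\Pa(j)|+1$. Apply Lemma~\ref{lem:key} for each such $z$, and then Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}, i) and ii)]
Regularity is Lemma~\ref{lem:regular}. The regression of $X_j$ on its parents is $\int f_j(x,e)\varphi(e)\,de$. By the growth condition it is locally $C^t$ for every $t<s_j$, which gives i). Part ii) follows from Lemma~\ref{lem:multi} with $Z=\Pa(j)\setminus\{i\}$.
\end{proof}

\section{The bound is attained}\label{app:sharp}

Let $s\ge3/2$. Take $f_j=e+u_j$, where $u_j$ is $e^{-|z|^2}$ times a centered Mat\'ern field of order $s$, on $\R$ for $j=1$ and on $\R^2$ for $j=2$. Work on the event $\|u_1\|_{C^1},\|u_2\|_{C^1}<1/2$. It has positive probability, because a centered Gaussian measure on the separable space $C_0^1$ charges every ball around $0$. Condition on $u_1$. The density $\mu$ of $X_1$ is bounded and has Gaussian tails.

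Let $e(x,\cdot)$ be the inverse of $f_2(x,\cdot)$. For $b(x)=1$ and $b(x)=x$, put
\[
F^b(y)=\Ex[b(X_1)\mathbf{1}\{X_2\le y\}]=\int b(x)\,\Phi(e(x,y))\,\mu(x)\,dx.
\]
The regression of $X_1$ on $X_2$ is $(F^x)'/(F^1)'$, and the denominator is positive. So it suffices to show that $F=F^b$ is locally $C^t$ for every $t<s+1/2$.

Split the spectral density $(1+|\omega|^2)^{-s-1}$ by a smooth dyadic partition of unity. This gives $u_2=\sum_{k\ge0}v_k$ with independent centered Gaussian terms, such that
\begin{equation}\label{eq:bands}
|\mathrm{Cov}(v_k(z),v_k(z'))|\le\frac{C\,2^{-2ks}}{(1+2^k|z-z'|)^{2}},\qquad \|v_k\|_{C^N}\le C_{N,\varepsilon}\,2^{k(N-s+\varepsilon)}.
\end{equation}
The first bound holds because the rescaled spectral pieces form a bounded set of test functions. The second holds almost surely for all $N$ and $\varepsilon>0$, with random constants. It follows from the Borel--Cantelli lemma, since the $C^N$ norms of the rescaled stationary pieces on unit squares have uniform Gaussian tails. We take $\varepsilon<1/2$.

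Put $g_k=e+\sum_{l<k}v_l$. For large $k$ we have $\|g_k-e\|_{C^1}\le1/2$. Define $e_k$ and $F_k$ from $g_k$ as $e(x,y)$ and $F$ were defined from $f_2$. Then $|e_{k+1}-e_k|\le2\|v_k\|_\infty$ and $|\partial_e^2g_k|\le C2^k$. Expanding the identity $g_k(x,e_{k+1})+v_k(x,e_{k+1})=g_k(x,e_k)$ gives
\[
F_{k+1}(y)-F_k(y)=-\int b(x)\,\frac{\varphi(e_k)}{\partial_eg_k(x,e_k)}\,v_k(x,e_k)\,\mu(x)\,dx+O\bigl(2^{k(1-2s+2\varepsilon)}\bigr).
\]
Given $g_k$ with $\|g_k-e\|_{C^1}\le1/2$, the integral is a centered Gaussian variable. By \eqref{eq:bands}, and because $b\mu$ is bounded and integrable, its variance is $O(2^{-k(2s+1)})$.

Fix a compact interval $I$. Apply a union bound over a grid of mesh $2^{-k(s+1)}$ in $I$, followed by the Borel--Cantelli lemma. The $F_k$ are uniformly Lipschitz, and $2s-1\ge s+1/2$. Hence, almost surely on our event,
\[
\|F_{k+1}-F_k\|_{C^0(I)}=O\bigl(2^{-k(s+1/2-2\varepsilon)}\bigr).
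\]
The maps $e\mapsto2^kg_k(x,2^{-k}e)$ have slope at least $1/2$, and their derivatives of orders $1$ to $N$ are bounded uniformly in $k$ and $x$. The derivatives of their inverses are then bounded too, so $\|F_k\|_{C^N(I)}=O(2^{kN})$. Interpolation gives
\[
\|F_{k+1}-F_k\|_{C^t(I)}=O\bigl(2^{k[\,t-(1-t/N)(s+1/2-2\varepsilon)\,]}\bigr).
\]
For $t<s+1/2$, this is summable when $\varepsilon$ is small and $N$ is large. Since $F_k\to F$, we get $F\in C^t(I)$. Thus $\alpha(1\mid\{2\})\ge s-1/2$, which completes the proof of Theorem~\ref{thm:half}. \qed

\section{Proofs of the identification theorems}\label{app:rule}

\begin{proof}[Proof of Theorem~\ref{thm:rule}, i)]
The cancellation used here is in the spirit of the imsets of \citet{studeny2005}. Let $\G_1$ and $\G_2$ be coherent with $P$, and let $D$ be the set of nodes whose parents differ in the two graphs. Suppose that $D$ is nonempty. Take a cube on which $p>0$ almost everywhere. By (a), almost everywhere on this cube,
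\[
\sum_{l\in D}\log p(x_l\mid x_{\Pa(l;\G_1)})=\sum_{l\in D}\log p(x_l\mid x_{\Pa(l;\G_2)}).
\]
Among the families that appear on either side, choose one of largest size, say $B=\Fa(j;\G_1)$. Take contrasts over boxes in the coordinates $B$, with the other coordinates fixed. A term survives only if its family contains $B$, and hence equals $B$.

By acyclicity, $j$ is the only node with family $B$ in $\G_1$. By (b), the left side has nonzero contrast. So $B=\Fa(i;\G_2)$ for some $i\in D$, and $i\ne j$ because $j\in D$. Condition (c) for $\G_1$ gives $\alpha(j\mid B\setminus\{j\})>\alpha(i\mid B\setminus\{i\})$. Condition (c) for $\G_2$ gives the opposite inequality, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}, ii)]
Condition (a) holds in every FCM, and (c) follows from Theorem~\ref{thm:half}. For (b), write $f=f_j$. By Lemma~\ref{lem:regular} and a change of variable, a version of the conditional density is
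\[
p(y\mid x)=\sum_{e:\ f(x,e)=y,\ \partial_ef(x,e)\ne0}\frac{\varphi(e)}{|\partial_ef(x,e)|}.
\]
By Fubini's theorem, it suffices to fix a nondegenerate box and show that the following event is null: this function is positive and finite at all the vertices, and its logarithm has zero contrast.

Let $(x,y)$ and $(x,y')$ be two vertices with the same input. On the event, there are rational open intervals $J'$ and $J$, with $\overline{J'}\subset J$, such that
\begin{equation}\label{eq:root}
\partial_ef(x,\cdot)\ne0\text{ and }f(x,\cdot)\ne y'\text{ on }J,\qquad y\in f(x,J').
\end{equation}
Fix $J$ and $J'$. Choose smooth compactly supported functions $h_0$ and $h_1$, equal to $1$ and to $e$ respectively on $\{x\}\times J'$. Require them to vanish for $e\notin J$ and at the other inputs of the box. By Lemma~\ref{lem:split}, $f=f^\circ+\tau_0h_0+\tau_1h_1$, where $(\tau_0,\tau_1)$ has a density and is independent of $f^\circ$.

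Fix $f^\circ$. As $(\tau_0,\tau_1)$ varies subject to \eqref{eq:root}, the only quantity that changes in the contrast is the term of $p(y\mid x)$ coming from the unique root $e\in J'$. A zero contrast thus prescribes the value of $\varphi(e)/|\partial_ef^\circ(x,e)+\tau_1|$. For each $e$ this leaves at most two values of $\tau_1$, so the possible pairs $(e,\tau_1)$ form a null set. Since $\tau_0=y-f^\circ(x,e)-\tau_1e$, the possible pairs $(\tau_0,\tau_1)$ lie in the image of this set under a $C^1$ map of the plane. That image is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix mechanisms for which Lemma~\ref{lem:regular} and the finitely many instances of Lemma~\ref{lem:multi} hold. Let $V$ be a nonempty set of nodes that is closed under taking parents in both $\G$ and $\HG$. Initially $V$ contains all the nodes. Let $i\in V$ have no $\HG$-child in $V$. Then
\[
\Ex[X_i\mid X_{V\setminus\{i\}}]=\Ex[X_i\mid X_{\Pa(i;\HG)}].
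\]
By hypothesis, for some $t>\max_js_j-1/2$, this function is $C^t$ along every coordinate at $P$-almost every point.

Suppose that $i$ has a $\G$-child in $V$. Order $V$ topologically for $\G$, and let $j$ be the last child of $i$. Let $Z$ be the set of nodes before $j$, other than $i$. The variables after $j$ are functions of $(X_j,X_Z)$ and of independent noise. Therefore
\[
\Ex[X_i\mid X_{V\setminus\{i\}}]=\Ex[X_i\mid X_j,X_Z].
\]
By regularity, these equalities hold Lebesgue almost everywhere on an open set that carries the law. By Fubini's theorem, the right side is then $C^t$ along coordinate $j$ at $P$-almost every point. This contradicts Lemma~\ref{lem:multi}. So $i$ has no $\G$-child in $V$, and hence no $\G$-descendant in $V\setminus\{i\}$.

Suppose next that some $l\in\Pa(i)$ is not in $\Pa(i;\HG)$. Then $X_i$ and $X_l$ are independent given $X_{V\setminus\{i,l\}}$. So $\Ex[X_l\mid X_{V\setminus\{l\}}]$ is constant along coordinate $i$. This contradicts Lemma~\ref{lem:multi} for the edge $l\to i$. Hence $\Pa(i)\subset\Pa(i;\HG)$.

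The set $V\setminus\{i\}$ is again closed under taking parents in both graphs, and induction concludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:sam}}\label{app:sam}

Under $\gamma$, let the $w_j$ be independent, each equal to $e^{-|z|^2}$ times a centered Mat\'ern field of order $k+1/4$. They belong to $W^{k,r}$, which embeds in the space of $C^2$ functions that are bounded together with their first two derivatives. For every $u^0$, the mechanisms $e+u^0_j+w_j$ satisfy RMA with $s_j=k+1/4$. Fix $w$ for which the conclusion of Theorem~\ref{thm:all} holds.

Write $\pi(\HG,u)=c_S|\HG|+c_F\sum_j\|u_j\|_{W^{k,r}}$. Call a candidate \emph{exact} if $Q=P$, and let $\pi^*$ be the infimum of $\pi$ over exact candidates with graph $\G$. It is finite, as the true model is such a candidate. In case i), all candidates obey the slope bound.

\paragraph{Step 1: an exact candidate with $\HG\ne\G$ has $\pi\ge\pi^*+c_S$.}
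Its regressions $\int u_j(x,e)\varphi(e)\,de$ belong to $W^{k,r}$. Their restrictions to almost every coordinate line therefore have a locally integrable $k$-th derivative. By Taylor's formula, they are $C^k$ at the Lebesgue points of this derivative. So the exponents are at least $k>s_j-1/2$, and Theorem~\ref{thm:all} shows that $\HG$ contains $\G$.

The laws of $\hat f_j(x,E_j)$ and $f_j(x_{\Pa(j)},E_j)$ are then two versions of the law of $X_j$ given $X_{\Pa(j;\HG)}=x$. Both are weakly continuous in $x$. Moreover $P$ has full support, since each $f_j(x,\cdot)$ is continuous and onto. The two versions thus agree for all $x$. Consequently, freezing the superfluous inputs of each $u_j$ at any value gives an exact candidate on $\G$. By Fubini's theorem, some value in the unit cube does not increase the norm. At least one edge has been removed, which proves the claim.

\paragraph{Step 2: nearly exact candidates.}
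Let $\Delta(Q)$ be $\mathrm{KL}(P\|Q)$ in case i) and $\mathrm{MMD}(P,Q)$ in case ii). We claim that there is $\varepsilon>0$ such that
\begin{equation}\label{eq:stable}
\Delta(Q)\le\varepsilon\ \text{ and }\ \pi(\HG,u)\le\pi^*+c_S/2\quad\Longrightarrow\quad\HG=\G.
\end{equation}
Otherwise, take a sequence of counterexamples with $\Delta\to0$ and a common graph $\HG\ne\G$. Along a subsequence, the $u_j$ converge locally uniformly, and weakly in $W^{k,r}$ (weakly-$*$ if $r=\infty$). The limit satisfies $\pi\le\pi^*+c_S/2$, and also the slope bound in case i). The generated laws converge weakly to the law of the limit. That law is $P$, by Pinsker's inequality in case i), and in case ii) because the Gaussian MMD is a weakly continuous metric \citep{gretton2012}. This contradicts Step 1.

\paragraph{Step 3: sampling error.}
In case ii), $|\mathcal{D}^n(Q)-\Delta(Q)|\le\mathrm{MMD}(P_n,P)=O_P(n^{-1/2})$, uniformly in $Q$.

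In case i), let $e(x,\cdot)$ be the inverse of $\hat f_j(x,\cdot)$. The conditional density of the candidate is $\varphi(e)/\partial_e\hat f_j(x,e)$, which is at most $1/\kappa$. So $\mathcal{D}^n$ is bounded below, and comparison with the true model shows that near-minimizers have $R:=\sum_j\|u_j\|_{W^{k,r}}=O_P(\log n)$.

The Sobolev embedding gives $|e(x,y)-y|\le CR$ and $|\nabla e|\le C(1+R)$. The joint density $q$ of the candidate therefore satisfies $|\nabla\log q(z)|\le C(1+R)^2(1+|z|)$. Since $P$ has moments of all orders, the quadratic Wasserstein distance between $P_n$ and $P$ is $O_P(n^{-\theta})$ for some $\theta>0$ \citep{fournier2015}. Applying the Cauchy--Schwarz inequality to an optimal coupling gives, uniformly over candidates,
\[
|\mathcal{D}^n(Q)-H(P)-\Delta(Q)|\le(1+R)^2\,O_P(n^{-\theta}),
\]
where $H(P)$ is the finite differential entropy of $P$.

In both cases, then, $\mathcal{D}^n$ equals $\Delta$ plus a constant up to an error $o_P(1/\log n)$, at all near-minimizers and at any fixed candidate. Compare with a fixed exact candidate whose penalty is at most $\pi^*+c_S/4$. With probability tending to $1$, every near-minimizer satisfies
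\[
\Delta(Q)+\frac{\pi(\HG,u)}{\log n}\le\frac{\pi^*+c_S/2}{\log n}.
\]
Both terms on the left are nonnegative, so \eqref{eq:stable} gives $\HG=\G$ for large $n$. \qed

\end{document}
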